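# The Bias of Truncated Gaussian Process Likelihoods via Missing Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Potapczynski et al. (2021) showed that truncated conjugate gradients (CG) underestimates the data fit term of the Gaussian process likelihood and overestimates its log determinant, with exponentially small errors. Their proof rests on the error theory of Gauss quadrature. We give an elementary proof: after a change of signs, both errors are sums over the same set of walks on a path. The walks have nonnegative weight, which gives both directions of bias. They are long, which gives both rates. We also give a short proof of the companion theorem for random Fourier features (RFF), removing a convergence assumption from the original argument.

## 1. Introduction

Training a Gaussian process (GP) requires a linear solve and a log determinant, both of which are expensive on large datasets. Common remedies include stopping CG after $J$ iterations (Gardner et al., 2018) and replacing the kernel by $J$ random features (Rahimi & Recht, 2008). Potapczynski et al. (2021) found that these two approximations err in opposite directions. Their Theorem 1 gives the signs of the CG biases and the rate $\mathcal O(C^{-2J})$, where $C$ depends on the condition number. Their Theorem 2 gives the reverse signs for RFF and the rate $\mathcal O(1/J)$.

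Their CG proof identifies the estimates with Gauss rules for spectral measures. It takes the signs from the quadrature remainder formula (Golub & Meurant, 2009), and the rates from a separate theorem on analytic integrands (Ubaru et al., 2017).

Here we obtain signs and rates together from the rule for multiplying matrices and the Taylor series of $1/(1-x)$ and $\log(1-x)$. No quadrature theory, integral representation or operator convexity is needed. A few more lines recover the specific base $C=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ named in the appendix of the original paper.

This note provides:

- a proof of the full CG theorem by counting walks (§3.1);
- a proof of the full RFF theorem from one scalar inequality (§3.2);
- a comparison with earlier arguments and the sources of our ingredients (§3.3).

## 2. Background

Let $K=K_{XX}+\sigma^2I$, where $K_{XX}$ is the Gram matrix of a kernel $k$ on inputs $x_1,\dots,x_N$, and $\sigma^2>0$. For observations $y$, the negative log marginal likelihood is

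$$\tfrac12\left(\log|K|+y^\top K^{-1}y+N\log2\pi\right).$$

Write $a$ and $b$ for the smallest and largest eigenvalues of $K$, and set

$$\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

When discussing CG we assume $\kappa>1$, since otherwise one iteration is exact. The symbol $\preceq$ denotes the positive semidefinite order.

### 2.1. Conjugate Gradients

As in the original theorem, CG starts at zero and runs in exact arithmetic. For $w\ne0$, apply Gram–Schmidt to $w,Kw,K^2w,\dots$ until the span stops growing. This gives orthonormal columns $Q=[q_1,\dots,q_m]$ with $q_1=w/\|w\|$. The matrix $T=Q^\top KQ$ is tridiagonal, because it is symmetric and $Kq_j\in\operatorname{span}(q_1,\dots,q_{j+1})$ for $j<m$. The final span is invariant under $K$, so $KQ=QT$. Hence, for any function $f$ on $[a,b]$,

$$w^\top f(K)\,w=\|w\|^2f(T)_{11}.\tag{1}$$

Let $Q_J$ consist of the first $\min(J,m)$ columns of $Q$. Then $T_J=Q_J^\top KQ_J$ is a leading block of $T$, and $aI\preceq T_J\preceq bI$.

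The $J$th CG iterate for $K^{-1}w$ is the vector $s_J$ in the range of $Q_J$ satisfying $Q_J^\top(w-Ks_J)=0$ (Hestenes & Stiefel, 1952; Golub & Van Loan, 2012, §11.3). That is, $s_J=Q_JT_J^{-1}Q_J^\top w$. The two estimates under study are

$$u_J(w)=w^\top s_J=\|w\|^2(T_J^{-1})_{11},\qquad v_J(w)=\|w\|^2(\log T_J)_{11},\tag{2}$$

with $u_J(0)=v_J(0)=0$. One estimates $y^\top K^{-1}y$ by $u_J(y)$. One estimates $\log|K|$ by $v_J(z)$, where $z$ is a random probe with $\mathbb E[zz^\top]=I$.

### 2.2. Random Fourier Features

Suppose $k$ is stationary, with $k(\tau)=k(0)\,\mathbb E\cos(\omega^\top\tau)$ for a random frequency $\omega$. For even $J$, draw $J/2$ independent copies $\omega_j$ and form

$$\widetilde K_J=\sigma^2I+\frac2J\sum_{j=1}^{J/2}G_j,\qquad (G_j)_{il}=k(0)\cos\!\big(\omega_j^\top(x_i-x_l)\big).\tag{3}$$

Each $G_j$ is the Gram matrix of the vectors $\sqrt{k(0)}\,(\cos\omega_j^\top x_i,\ \sin\omega_j^\top x_i)$. It is therefore positive semidefinite, with trace $Nk(0)$ and mean $K_{XX}$.

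## 3. The Biases Are Sums of Nonnegative Terms

The two theorems below are Theorems 1 and 2 of Potapczynski et al. (2021), with explicit constants.

### 3.1. CG Omits Long Walks

Define the two errors

$$\varepsilon_J(w)=w^\top K^{-1}w-u_J(w),\qquad \eta_J(w)=v_J(w)-w^\top(\log K)\,w.$$

**Theorem 1.** *For every $J\ge1$ and every vector $w$,*

$$0\le\varepsilon_J(w)\le4\rho^{-2J}\,w^\top K^{-1}w,\qquad 0\le\eta_J(w)\le\frac b{2J}\,\varepsilon_J(w).\tag{4}$$

*Consequently,*

$$0\le y^\top K^{-1}y-u_J(y)\le4\rho^{-2J}\,y^\top K^{-1}y,\qquad 0\le\mathbb E\,v_J(z)-\log|K|\le\frac{2\kappa N}{J}\,\rho^{-2J}.\tag{5}$$

*Proof sketch.* Take $\|w\|=1$, and choose the signs of the $q_j$ so that $M=I-T/b$ has nonnegative entries. Then $(M^t)_{11}$ is the total weight of the $t$-step walks from vertex $1$ back to itself on the path $1,\dots,m$, where a step may also stay in place. Truncation deletes the walks that reach vertex $J+1$, and each of these takes at least $2J$ steps. If $\delta_t\ge0$ is the deleted weight at length $t$, the two Taylor series give

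$$b\,\varepsilon_J=\sum_{t\ge2J}\delta_t,\qquad \eta_J=\sum_{t\ge2J}\frac{\delta_t}{t}.$$

Both signs and exponential decay can be read off from these sums. Appendix A.1 gives the complete proof, including the base $\rho$.

**A small example.** Let $K=\operatorname{diag}(1,3)$, $w=(1,1)^\top/\sqrt2$ and $J=1$. Every entry of $M$ is $1/3$, so $\delta_t=\frac12(\frac23)^t-(\frac13)^t$ for $t\ge1$. The sums give $\varepsilon_1=\frac16$ and $\eta_1=\log2-\frac12\log3$. Direct evaluation with $T_1=2$ gives the same values.

### 3.2. RFF Turns Variance into Bias

**Theorem 2.** *Let $c=2\kappa Nk(0)/\sigma^2$. For every even $J\ge2$,*

$$0\le\mathbb E\big[y^\top\widetilde K_J^{-1}y\big]-y^\top K^{-1}y\le\frac cJ\,y^\top K^{-1}y,\qquad 0\le\log|K|-\mathbb E\log|\widetilde K_J|\le\frac{cN}J.$$

*Proof sketch.* The matrix $S=K^{-1/2}\widetilde K_JK^{-1/2}$ has mean $I$ and variance $\mathcal O(1/J)$. The noise term keeps its eigenvalues away from zero. Apply

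$$0\le\lambda-1-\log\lambda\le\lambda+\lambda^{-1}-2=(\lambda-1)^2/\lambda$$

to $S$ and take expectations. The linear terms cancel, leaving the two biases between zero and a multiple of the variance. Appendix A.2 gives the complete proof.

### 3.3. Comparison with Earlier Arguments

**Other routes to Theorem 1.** We know of two. The first is Gauss quadrature (Bai et al., 1996; Golub & Meurant, 2009), which remains in use in recent work (Rinelli et al., 2026). It needs polynomial exactness, then Hermite interpolation and its remainder for the signs, and then a polynomial approximation of the logarithm for the rate (Ubaru et al., 2017; Cortinovis & Kressner, 2022).

The second writes the logarithm as an integral of shifted inverses and applies CG theory to the shifted systems (cf. Frommer et al., 2014; Chen et al., 2022). It needs the integral representation, shift invariance of Krylov spaces, and an error bound for each shift that is integrable over the shifts. The operator Jensen inequality is a shortcut to the signs alone. It presupposes operator concavity of the logarithm and gives no rate.

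In the walk argument, one expansion of $(M^t)_{11}$ does all of this work. Even for the base $\rho$, we never approximate the logarithm: its error is controlled by the CG error because $1/t\le1/(2J)$.

**Sources of the ingredients.** The two closest works are the following.

- Frommer (2009) changes signs to make the Lanczos matrix an M-matrix, and deduces monotone convergence of Lanczos vector approximations for Stieltjes functions. Druskin (2008) has a related result for the exponential.
- Sarmavuori & Särkkä (2019) combine entrywise nonnegative matrices with power series having nonnegative coefficients to prove convergence of quadrature rules.

Reading powers of a tridiagonal matrix as weighted paths is classical (Flajolet, 1980). So is expanding a quadrature error in Taylor coefficients (Stenger, 1966). Malioutov et al. (2006) and Johnson et al. (2009) explain the errors of Gaussian belief propagation by omitted walks. Our Chebyshev step is the textbook CG estimate.

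Our contribution is to combine these ideas into one proof of both signs and both rates. We have not seen that proof elsewhere. We claim no priority for the inequalities themselves.

**The RFF argument.** The matrix $S$ and its variance already appear in the original proof, which follows Nowozin (2018). That proof uses Jensen's inequality for the signs. For the rate, it expands in powers of $I-S$, assumes that the series converge, and retains the quadratic term. We use the standard exact remainder for the inverse instead, so there is no convergence assumption and no higher moment to control. The bias of inverted random matrices is studied in more depth for sketching by Dereziński et al. (2021).

## 4. Conclusion

Truncated CG omits a set of long walks of nonnegative weight, and this accounts for the direction and the exponential decay of both of its biases. The RFF biases lie between zero and a multiple of a sample mean's variance. Like the original theorems, these statements concern the likelihood terms at fixed hyperparameters. They do not determine where an optimizer converges, and we have not tried to optimize their prefactors.

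## A. Proofs of the Two Theorems

### A.1. Proof of Theorem 1

The case $w=0$ is trivial, so by scaling we may assume $\|w\|=1$.

**Counting the missing walks.** Changing the signs of $q_2,\dots,q_m$ conjugates $T$ and $T_J$ by diagonal sign matrices, which leaves the $(1,1)$ entries in (1) and (2) unchanged. Choose these signs one after another so that $T_{j,j+1}\le0$ for all $j<m$. Since also $T_{jj}\le b$, the tridiagonal matrix $M=I-T/b$ has nonnegative entries. Let $M_J=I-T_J/b$ be its leading block, and put

$$\delta_t=(M^t)_{11}-(M_J^t)_{11}=\sum_{\substack{i_0,\dots,i_t:\ i_0=i_t=1\\ \max_l i_l>J}}M_{i_0i_1}M_{i_1i_2}\cdots M_{i_{t-1}i_t}.$$

Every term is nonnegative. In a nonzero term, consecutive indices differ by at most one, so going from $1$ to $J+1$ and back takes at least $2J$ steps. Thus

$$\delta_t\ge0\ \text{ for all }t,\qquad \delta_t=0\ \text{ for }t<2J.\tag{6}$$

The eigenvalues of $M$ and $M_J$ lie in $[0,1-1/\kappa]$. Therefore

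$$b\,T^{-1}=\sum_{t\ge0}M^t,\qquad \log T=(\log b)I-\sum_{t\ge1}\frac{M^t}{t},$$

and likewise for $T_J$ and $M_J$. Subtracting $(1,1)$ entries and using (1), (2) and (6) gives

$$b\,\varepsilon_J=\sum_{t\ge2J}\delta_t,\qquad \eta_J=\sum_{t\ge2J}\frac{\delta_t}t.$$

Since $0\le\delta_t\le(M^t)_{11}\le(1-1/\kappa)^t$, we conclude that

$$0\le2J\,\eta_J\le b\,\varepsilon_J\le\kappa\,(1-1/\kappa)^{2J}.\tag{7}$$

This already gives both signs and both rates $\mathcal O(C^{-2J})$, with $C=\kappa/(\kappa-1)$.

**Improving the base to $\rho$.** By (6), $p(T)_{11}=p(T_J)_{11}$ for every polynomial $p$ of degree less than $2J$. Let $r$ be a real polynomial of degree at most $J$ with $r(0)=1$. Then $\lambda^{-1}-r(\lambda)^2\lambda^{-1}$ is a polynomial of degree less than $2J$, so

$$\varepsilon_J=\big(r(T)^2T^{-1}\big)_{11}-\big(r(T_J)^2T_J^{-1}\big)_{11}\le\Big(\max_{[a,b]}r^2\Big)\,(T^{-1})_{11}.\tag{8}$$

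The inequality uses $r(T_J)^2T_J^{-1}\succeq0$ and $r(T)^2T^{-1}\preceq(\max_{[a,b]}r^2)\,T^{-1}$.

Let $P_J$ be the Chebyshev polynomial of degree $J$, defined by $P_J\big(\frac{\zeta+\zeta^{-1}}2\big)=\frac{\zeta^J+\zeta^{-J}}2$. Choose

$$r(\lambda)=P_J\!\left(\frac{b+a-2\lambda}{b-a}\right)\Big/P_J\!\left(\frac{b+a}{b-a}\right).$$

On $[a,b]$ the numerator has modulus at most $1$, as one sees by taking $|\zeta|=1$. The denominator is at least $\rho^J/2$, because $\frac{b+a}{b-a}=\frac{\rho+\rho^{-1}}2$. Hence $\max_{[a,b]}r^2\le4\rho^{-2J}$. Together with (1), (7) and (8), this proves (4).

**Averaging over the probe.** The first half of (5) is (4) with $w=y$. For the second half, apply (4) with $w=z$ and take expectations, using

$$\mathbb E\,z^\top(\log K)z=\operatorname{tr}\log K=\log|K|,\qquad \mathbb E\,z^\top K^{-1}z=\operatorname{tr}K^{-1}\le N/a.\qquad\blacksquare$$

### A.2. Proof of Theorem 2

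Put $S=K^{-1/2}\widetilde K_JK^{-1/2}$. By (3), $\mathbb ES=I$ and $S\succeq\sigma^2K^{-1}\succeq(\sigma^2/b)I$.

**Bounding the variance.** Let $Y_j=K^{-1/2}G_jK^{-1/2}$ and $L=Nk(0)/a$. Then $0\preceq Y_j\preceq LI$ and $\mathbb EY_j\preceq I$, so $\mathbb EY_j^2\preceq L\,\mathbb EY_j\preceq LI$. The matrix $S-I$ is the average of the $J/2$ independent centered matrices $Y_j-\mathbb EY_j$. The cross terms in its square have mean zero, so

$$\mathbb E(S-I)^2=\frac2J\left(\mathbb EY_1^2-(\mathbb EY_1)^2\right)\preceq\frac{2L}J\,I.\tag{9}$$

**Bounding both biases.** Apply $\log x\le x-1$ at $x=\lambda$ and at $x=1/\lambda$. For $\lambda\ge\sigma^2/b$ this gives

$$0\le\lambda-1-\log\lambda\le\lambda+\lambda^{-1}-2=\frac{(\lambda-1)^2}{\lambda}\le\frac b{\sigma^2}(\lambda-1)^2.$$

Diagonalizing $S$ shows that the same chain holds for $S$ in the order $\preceq$. Take expectations, and use $\mathbb ES=I$ and (9):

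$$0\preceq-\mathbb E\log S\preceq\mathbb ES^{-1}-I\preceq\frac{2bL}{\sigma^2J}\,I=\frac cJ\,I.$$

The quadratic form of $\mathbb ES^{-1}-I$ at $K^{-1/2}y$ equals $\mathbb E[y^\top\widetilde K_J^{-1}y]-y^\top K^{-1}y$, which gives the first claim. The trace of $-\mathbb E\log S$ equals $\log|K|-\mathbb E\log|\widetilde K_J|$, which gives the second. $\blacksquare$
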